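# The Limits of Approximation Schemes for Prediction and Assortment Optimization with Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Akcay, Berbeglia, and Lin study a customer whose fixed random ranking of $n$ products is partly revealed by $k$ past transactions. Under the multinomial logit (MNL) model, they give a fully polynomial randomized approximation scheme (FPRAS) for the probability of the history when the attraction ratio is polynomially bounded. They also remark that conditional assortment optimization has a fully polynomial-time approximation scheme (FPTAS) when $k$ is constant. We prove lower bounds on how far both schemes can be extended, and we give algorithms that approach these bounds.

First, for unbounded $k$, conditional assortment optimization under MNL has no FPTAS unless P = NP. Under the Exponential Time Hypothesis, no scheme runs in time $(L/\varepsilon)^{O(\varepsilon^{-1+\delta})}$ on inputs of length $L$, for any fixed $\delta>0$. We give a randomized polynomial-time approximation scheme for arbitrary histories, even under a matroid constraint. Its exponent is $O(\varepsilon^{-4})$ in general. It is $O(\varepsilon^{-1}\log(1/\varepsilon))$ when an optimal assortment leaves a constant no-purchase probability, as it does in our hard instances.

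Second, the FPRAS extends to every MNL, and to every Markov chain choice model whose parameters are within a factor $1\pm O(\log n/n)$ of a given MNL. At a factor $1\pm n^{-1+\delta}$, approximation is NP-hard, even for transition matrices of rank two.

## 1 Introduction

A retailer who recognizes a returning customer can use her earlier choices to decide what to show her next. Those choices rule out some rankings of the products, so the relevant demand model is the population model conditioned on a partial order. Conditioning can destroy the structure that made the population model tractable.

Akcay, Berbeglia, and Lin [ABL26] examine this effect for MNL and for the more general Markov chain (MC) model. They show that a single past transaction makes assortment optimization NP-hard under MNL. Their reduction is from Partition, and they note that an FPTAS can be designed for a constant number of transactions. Histories grow over time, which leads to our first question.

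> *Does an approximation scheme exist for arbitrarily long histories, and how fast can it be?*

They also show that the probability of a history is #P-hard to compute under MNL, but has an FPRAS when the ratio of the largest to the smallest attraction value is polynomial. Under MC, they compute it by enumerating linear extensions. Since MNL is the rank-one case of MC, we ask a second question.

> *How far can a Markov chain move away from MNL before the probability of a history becomes hard to approximate?*

### 1.1 Our Results

Let $L$ be the input length, and let $\delta>0$ be any fixed constant.

- **A lower bound for assortment optimization (Theorem 3.1).** Under MNL with unbounded $k$, it is NP-hard to earn a $1-c/n$ fraction of the optimal conditional revenue, for a constant $c>0$. This holds with polynomially bounded data and three products per past offer set. The Exponential Time Hypothesis (ETH) rules out running time $(L/\varepsilon)^{O(\varepsilon^{-1+\delta})}$.

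- **An approximation scheme (Theorem 4.1).** For every MNL, history, and matroid constraint, a randomized algorithm earns a $1-\varepsilon$ fraction of the optimum in time $(L/\varepsilon)^{O(\varepsilon^{-4})}$. If an optimal assortment leaves a constant no-purchase probability, the exponent falls to $O(\varepsilon^{-1}\log(1/\varepsilon))$. For this class, the power of $1/\varepsilon$ in the exponent is optimal under randomized ETH.

- **A threshold for prediction (Theorems 5.1 and 5.2).** If an MC is within a factor $1\pm\eta$ of a given MNL, with $\eta\le1/2$, the probability of a history can be approximated in randomized time $e^{O(\eta k)}\operatorname{poly}(L,1/\varepsilon)$. No bound on the attraction ratio is needed. For $k=n$ and $\eta=n^{-1+\delta}$, approximation within a factor $\exp(n^{\Omega(1)})$ is NP-hard, even in rank two.

### 1.2 Related Literature

#### 1.2.1 Choice Modeling with Purchase Histories

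Partial-order models of individual customers were developed in [JV18, JMV22]. Wang et al. [WCG+] study repeated interactions under MNL. They give an FPTAS for a two-period problem and constant-factor guarantees for fixed assortments over many periods. The hardness proof and the constant-$k$ remark in [ABL26] build on that work. For general ranking distributions, and for MNL mixtures with many segments, assortment optimization is hard to approximate within any constant [AFLS18, DGZ22]. Theorem 4.1 shows that conditioning an MNL does not create hardness of that strength.

#### 1.2.2 Counting Linear Extensions

Linear extensions can be counted approximately through volume computation [DFK91], and our removal of the attraction-ratio condition is a short weighted version of that argument. Finding a linear extension with a prescribed pattern of adjacent labels can be NP-hard [AP18]. In Theorem 5.1 no adjacency is forbidden, and all transitions between products have almost equal probability.

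#### 1.2.3 Techniques

Marx [Mar07] used near-linear PCPs to bound the running time of approximation schemes, and we follow that route. Our algorithm uses linearization around a guessed sample [AKK99], Maurey's sparsification [Pis81] as applied to bilinear programs by Barman [Bar15], and rounding along convex directions [AS04, CVZ10]. The comparison with an exponential variable in Lemma 4.2 is classical in reliability theory [BP75].

### 1.3 Organization

Section 2 fixes the notation. Section 3 proves the lower bound for assortment optimization, and Section 4 gives the approximation scheme. Section 5 treats the probability of a history near MNL. Section 6 lists the remaining gaps.

## 2 Preliminaries

We recall the problems in Section 2.1 and describe the conditioned MNL in Section 2.2.

### 2.1 Choice Modeling with Panel Data

The products are $[n]$, the no-purchase option is $0$, and $S_+=S\cup\{0\}$. A customer draws one ranking and always chooses the best element of $S_+$ when offered $S$. A history $\mathcal D=\{(j_\ell,S_\ell):\ell\in[k]\}$ records that she chose $j_\ell$ when offered $S_\ell$. As in [ABL26], the $j_\ell$ are distinct and some ranking is consistent with $\mathcal D$.

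Let $\pi_{\mathcal D}$ be the probability of the history, and let $\pi_{\mathcal D}(j,S)$ be the conditional probability of choosing $j$ from $S_+$. Given revenues $r_j\ge0$ with $r_0=0$, conditional assortment optimization is
$$
\mathrm{OPT}=\max_S R(S),\qquad R(S)=\sum_{j\in S}r_j\,\pi_{\mathcal D}(j,S).\tag{CAO}
$$
All input numbers are rational.

Under MC [BGG16], a walk starts from a distribution $\lambda$ on $[n]_+$ and moves according to a matrix $\rho$. The options are ranked by first visit. By [ABL26, Section 2.2.3],
$$
\pi_{\mathcal D}=\sum_\sigma\pi_\sigma,\tag{1}
$$
where $\sigma$ ranges over the orders of the chosen options that are consistent with $\mathcal D$, and $\pi_\sigma$ is a product of $k$ factors. Factor $s$ is the probability that the walk first enters $\{0\}\cup\bigcup_{t\ge s}S_{\sigma(t)}$ at $j_{\sigma(s)}$. In this factor, the walk starts from $\lambda$ if $s=1$ and from $j_{\sigma(s-1)}$ otherwise.

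An MNL has attraction values $v_0,\dots,v_n>0$. When they sum to one, it is the MC with $\lambda_j=\rho_{ij}=v_j$.

### 2.2 The Conditioned Exponential Race

An MNL ranks the options in increasing order of independent times $T_i\sim\mathrm{Exp}(v_i)$. The history is the event that $T$ lies in the full-dimensional cone
$$
K=\{t\in\mathbb R_{\ge0}^{n+1}:t_{j_\ell}\le t_i\text{ for all }\ell\in[k],\ i\in(S_\ell)_+\}.
$$

**Lemma 2.1.** *Let $K_1=\{t\in K:\langle v,t\rangle\le1\}$. Then $\pi_{\mathcal D}=(n+1)!\,\operatorname{vol}(K_1)\prod_{i=0}^nv_i$. Given the history, $T$ has the law of $\Gamma Z/\langle v,Z\rangle$, where $Z$ is uniform on $K_1$ and $\Gamma\sim\mathrm{Gamma}(n+1,1)$ is independent of $Z$.*

*Proof.* The density $e^{-\langle v,t\rangle}\prod_iv_i$ depends only on $\langle v,t\rangle$, and the part of $K$ with $\langle v,t\rangle\le s$ has volume $s^{n+1}\operatorname{vol}(K_1)$. Integrating over $s$ gives the formula and the law of $\langle v,T\rangle$. For both $T$ and $Z$, the direction $t/\langle v,t\rangle$ is uniform on the cross-section of $K$ and independent of $\langle v,t\rangle$. ∎

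For a full-dimensional rational polytope, one can estimate the volume within $1\pm\varepsilon$ and sample within total variation distance $\varepsilon$ of uniform. Both take randomized time polynomial in the encoding length and $1/\varepsilon$ [DFK91, LV06]. Hence $\pi_{\mathcal D}$ has an FPRAS under every MNL, and we can sample the conditioned race. We take the sampling error small enough that, with probability $0.99$, all samples used can be coupled with exact ones. As is customary, we describe the algorithms over the reals; polynomially many bits suffice.

In Sections 3 and 4, we assume that no $j_\ell$ equals $0$. This loses nothing. If $j_\ell=0$, the products in $S_\ell$ are never bought, and integrating out their times just adds $\sum_{i\in S_\ell}v_i$ to $v_0$.

Let $J=\{j_1,\dots,j_k\}$. For $i\notin J$, define
$$
\tau_i=\max\{T_{j_\ell}:i\in S_\ell\},\qquad x_i=T_0-\tau_i,
$$
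with $\max\varnothing=0$. Given the history and $(T_j)_{j\in J_+}$, the delays $T_i-\tau_i$ are independent $\mathrm{Exp}(v_i)$ variables. Under this conditioning, an assortment $S\subseteq[n]\setminus J$ satisfies
$$
\Pr[i\text{ is bought}]=v_i\int_0^{x_i}e^{-\sum_{j\in S}v_j(x_j-s)^+}ds\quad(i\in S),\qquad
\Pr[\text{no purchase}]=e^{-\sum_{j\in S}v_jx_j}.\tag{2}
$$
The integration variable $s$ is the lead $T_0-T_i$ of the product bought.

## 3 Hardness of Conditional Assortment Optimization

This section shows that the FPTAS for constant $k$ cannot be extended to arbitrary histories unless P = NP.

**Theorem 3.1.** *There are constants $c,\gamma>0$ such that, under MNL, it is NP-hard to find an assortment with revenue at least $(1-c/n)\mathrm{OPT}$. This holds even when*

- *$k=\Theta(n)$ and every past offer set has three products;*
- *all data are ratios of polynomially bounded integers;*
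- *some optimal assortment has no-purchase probability at least $\gamma$.*

*Under ETH, for every $\delta>0$, these instances have no $(1-\varepsilon)$-approximation scheme with running time $(L/\varepsilon)^{O(\varepsilon^{-1+\delta})}$. Randomized ETH gives the same conclusion for randomized schemes.*

We start from the following standard consequence of Dinur's near-linear PCP, degree reduction, and the clause-triangle reduction to independent set.

**Theorem 3.2** ([Din07, PY91]). *There are constants $d\ge2$ and $\zeta\in(0,1/3)$, and a polynomial-time map from 3-CNF formulas of size $M$ to simple graphs of maximum degree at most $d$ on $N\le M(\log M)^{O(1)}$ vertices, with the following property. A satisfiable formula gives a graph with an independent set of size $N/3$. An unsatisfiable formula gives a graph with no independent set larger than $(1/3-\zeta)N$.*

*Proof of Theorem 3.1.* We turn vertices into products and edges into past transactions. Two products that lost to the same past purchase become positively correlated. We then expand the revenue to second order. The leading term determines how many vertices should be offered, and the next term penalizes the edges among them.

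**Construction.** Let $G_0$ be the graph from Theorem 3.2, with vertex set $V_0$. We may assume that $N$ is large. Repeat the following operation $d$ times: take two copies of the graph and join the two copies of each vertex of degree less than $d$. The result is a simple $d$-regular graph $(V,E)$ with $DN$ vertices, where $D=2^d$. It contains $G_0$ as an induced subgraph.

The products are $V\cup E\cup\{*\}$. Each edge $e=\{i,j\}$ contributes the transaction $(e,\{e,i,j\})$, so $k=|E|$. For rational constants $\theta,\kappa>0$ chosen below, set
$$
v_0=k+1,\qquad v_i=\theta/N\ \ (i\in V),\qquad v_e=N^{-3}\ \ (e\in E),\qquad v_*=N^{-2}.
$$
Products in $V_0$ have revenue $1$, product $*$ has revenue $1+\kappa N^2$, and all others have revenue $0$.

Removing the zero-revenue products and adding $*$ cannot lower the revenue from any ranking. It therefore suffices to study $F(S)=R(S\cup\{*\})$ for $S\subseteq V_0$. Write $\alpha=|S|/N$, and let $e(S)$ be the number of edges inside $S$. All error terms below are uniform in the graph and in $S$.

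**The conditional revenue.** Substitute $T_e=T_0(1-U_e)$, and define
$$
\xi_i=\min_{e\ni i}U_e,\qquad Z=\frac\theta N\sum_{i\in V}(1-\xi_i),\qquad H(s)=\frac\theta N\sum_{i\in S}(\xi_i-s)^+.
$$
Then $x_i=T_0\xi_i$ and $x_*=T_0$. In the rest of this proof, expectations refer to a reference law in which $T_0$ and the $U_e$ are independent, each $U_e$ is uniform on $[0,1]$, and $T_0$ is Gamma with shape and rate $k+1$.

Integrating out $T_i$ for $i\in V$ contributes the factor $e^{-v_i\tau_i}$. So the conditional law has density, relative to the reference law, proportional to
$$
e^{-T_0Z}\,e^{-N^{-3}\sum_eT_e}=e^{-T_0Z}\bigl(1-O(T_0/N^2)\bigr).
$$
By (2), the revenue given $(T_0,U)$ is
$$
1-e^{-T_0H(0)}+\kappa T_0\int_0^1e^{-T_0H(s)}ds+O\bigl((1+T_0)^2/N^2\bigr).
$$
Let $\varphi(z)=\mathbb E e^{-zT_0}=(1+z/(k+1))^{-(k+1)}$ and $X_s=Z+H(s)$. Both $Z$ and $X_s$ lie in $[0,\theta D]$, so $\mathbb E\varphi(Z)\ge e^{-\theta D}$. Each fixed moment of $T_0$ is bounded. Integrating over $T_0$ therefore gives
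$$
F(S)=1-\frac{\mathbb E\varphi(X_0)+\kappa\int_0^1\mathbb E\varphi'(X_s)\,ds}{\mathbb E\varphi(Z)}+O(N^{-2}).\tag{3}
$$
In the same way, the no-purchase probability is $\mathbb E\varphi(X_0)/\mathbb E\varphi(Z)+O(N^{-2})$. This is at least $\gamma:=e^{-\theta D}/2$.

**Second-order expansion.** For adjacent vertices $i,j$, define
$$
h(s)=\mathbb E(\xi_i-s)^+=\frac{(1-s)^{d+1}}{d+1},\qquad
\chi(s)=\operatorname{Cov}\bigl((\xi_i-s)^+,(\xi_j-s)^+\bigr).
$$
Then $\mathbb EX_s=\mathbb EZ+\theta\alpha h(s)$.

Distinct nonadjacent vertices have independent $\xi$'s, and adjacent vertices share exactly one $U_e$. Since the graph is regular, $\operatorname{Cov}(Z,(\xi_i-s)^+)$ does not depend on $i$. Hence
$$
\operatorname{Var}X_s=(\text{a term depending on }S\text{ only through }|S|)+\frac{2\theta^2}{N^2}\chi(s)\,e(S).
$$
In the expansion of $\mathbb E(X_s-\mathbb EX_s)^4$, a quadruple of vertices contributes only if each member equals or is adjacent to another member. There are $O(N^2)$ such quadruples, each contributing $O(N^{-4})$. It follows that $\mathbb E|X_s-\mathbb EX_s|^3=O(N^{-3/2})$.

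For $j\le4$, we have $\varphi^{(j)}(z)\to(-1)^je^{-z}$ uniformly on $[0,\theta D]$. Also $\mathbb E\varphi(Z)=e^{-\mathbb EZ}+o(1)$ and $e(S)=O(N)$. Expanding $\varphi$ and $\varphi'$ in (3) to second order around $\mathbb EX_s$ yields
$$
F(S)=\Phi(|S|)-\theta^2\beta(\alpha)\frac{e(S)}{N^2}+o(1/N),\qquad \Phi(|S|)=F_\infty(\alpha)+o(1).\tag{4}
$$
Here $\Phi$ depends on $S$ only through its size, and
$$
F_\infty(\alpha)=1-e^{-\theta\alpha h(0)}+\kappa\int_0^1e^{-\theta\alpha h(s)}ds,\qquad
\beta(\alpha)=\chi(0)e^{-\theta\alpha h(0)}-\kappa\int_0^1\chi(s)e^{-\theta\alpha h(s)}ds.
$$

**Choosing the constants.** The derivative $F_\infty'(\alpha)$ has the sign of
$$
h(0)-\kappa\int_0^1h(s)e^{\theta\alpha(h(0)-h(s))}ds,
$$
which is strictly decreasing in $\alpha$. Put $\alpha_0=1/3-\zeta/4$. For each $\theta$, let $\kappa_0$ be the value of $\kappa$ for which this expression vanishes at $\alpha_0$. Then $\alpha_0$ is the unique maximizer of $F_\infty$.

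We need $\beta(\alpha_0)>0$. For $e=\{i,j\}$, conditioning on $U_e$ gives $\chi(0)=\operatorname{Var}(\mathbb E[\xi_i\mid U_e])>0$. Also $\chi(s)\le(1-s)h(s)$, because $(\xi_j-s)^+\le1-s$. Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $h(s)e^{-\theta\alpha_0h(s)}$. For $\kappa=\kappa_0$,
$$
\beta(\alpha_0)\ge e^{-\theta\alpha_0h(0)}\Bigl(\chi(0)-h(0)\int(1-s)\,d\nu(s)\Bigr).
$$
Since $h$ is strictly decreasing, $\nu$ concentrates at $s=1$ as $\theta\to\infty$. Fix an integer $\theta$ for which the right-hand side is positive.

By continuity, we can now fix a rational $\kappa$ near $\kappa_0$, a closed interval $I\subset(1/3-\zeta/2,\,1/3)$, and a constant $\beta_0>0$ with two properties. The unique maximizer of $F_\infty$ lies in the interior of $I$, and $\beta\ge\beta_0$ on $I$. These choices depend only on $d$ and $\zeta$.

**Recovering an independent set.** Suppose that the formula is satisfiable and $F(S)\ge(1-c/n)\mathrm{OPT}$. For large $N$, (4) gives $\mathrm{OPT}\le2+\kappa$ and forces $\alpha\in I$. In particular, $G_0$ has an independent set of size exactly $|S|$. Comparing it with $S$ in (4), we obtain
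$$
\theta^2\beta_0\,\frac{e(S)}{N^2}\le\frac{c(2+\kappa)}{N}+o(1/N).
$$
For a small enough constant $c$, this implies $e(S)\le\zeta N/2$. Deleting one endpoint of each edge in $S$ leaves an independent set larger than $(1/3-\zeta)N$. No such set exists for an unsatisfiable formula, so the assortment decides satisfiability.

Finally, take $\varepsilon=c/n$. We have $n\le M(\log M)^{O(1)}$ and $L=\operatorname{poly}(n)$, so a scheme with the stated running time would decide 3-SAT in time $2^{o(M)}$. This contradicts ETH by the sparsification lemma [IPZ01]. ∎

## 4 An Approximation Scheme for Arbitrary Histories

In this section, the feasible assortments are the independent sets of a matroid, given by an oracle. This covers the unconstrained and cardinality-constrained problems. Section 4.1 finds a near-optimal assortment of bounded weight. Section 4.2 bounds the revenue from below by a quadratic, Section 4.3 maximizes such quadratics, and Section 4.4 assembles the algorithm.

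**Theorem 4.1.** *For every MNL, history, matroid, and $\varepsilon\in(0,1/2)$, a randomized algorithm returns, with probability at least $2/3$, a feasible assortment with revenue at least $(1-\varepsilon)\mathrm{OPT}$. It runs in time $(L/\varepsilon)^{O(\varepsilon^{-4})}$. If it is given a lower bound $\gamma>0$ on the no-purchase probability of some optimal assortment, it runs in time $(L/\varepsilon)^{O(\gamma^{-3}\varepsilon^{-1}\log(1/\varepsilon))}$.*

Scale $v$ so that $v_0=1$, and assume $\mathrm{OPT}>0$. Expectations over $T$ are conditional on the history. Let
$$
C=\lceil\min\{4/\varepsilon,\,2/\gamma\}\rceil\ge2,
$$
where $2/\gamma=\infty$ if no bound is given.

### 4.1 A Near-Optimal Assortment of Bounded Weight

For $i\notin J$, let $\mu_i=\mathbb Ex_i$ and define the *weight* $w_i=v_i\mu_i$. For $i\in J$, let $w_i=\infty$. Write $w(S)=\sum_{i\in S}w_i$.

**Lemma 4.2.** *For $i\notin J$ and every integer $p\ge1$, we have $1\le\mu_i\le n+1$ and $\mathbb Ex_i^p\le p!\,\mu_i^p$. Every assortment $S$ has no-purchase probability at most $1/(1+w(S))$.*

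*Proof.* By memorylessness, $T_0-\max_{j\in J}T_j$ is $\mathrm{Exp}(1)$, so $\mu_i\ge1$. Also $x_i\le T_0\le\langle v,T\rangle$, which has mean $n+1$ by Lemma 2.1.

Let $X$ be a nonzero nonnegative combination of the $x_i$, with mean $\mu$. It is an almost surely positive, concave function of $T$, and $T$ has a log-concave density. Marginals of log-concave functions are log-concave [Pré73], so $s\mapsto\Pr[X>s]$ is log-concave.

Thus $\log\Pr[X>s]+s/\mu$ is concave and vanishes at $0$. It follows that $\Delta(s)=\Pr[X>s]-e^{-s/\mu}$ changes sign at most once on $[0,\infty)$, from positive to negative. Since $\int_0^\infty\Delta=0$, we get $\int_0^\infty\psi'\Delta\le0$ for the convex functions $\psi(s)=s^p$ and $\psi(s)=e^{-s}$. That is,
$$
\mathbb EX^p\le p!\,\mu^p,\qquad \mathbb Ee^{-X}\le\frac1{1+\mu}.
$$
Take $X=x_i$ for the moment bound, and $X=\sum_{i\in S}v_ix_i$ in (2) for the last claim. If $S$ meets $J$, a purchase is certain. ∎

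In particular, for every nonempty feasible $S$,
$$
\min_{i\in S}r_i\le\bigl(1+1/w(S)\bigr)\mathrm{OPT}.\tag{5}
$$

Call $f$ an *anchor* if $f=0$, or if $\{f\}$ is feasible and either $f\in J$ or $v_f\ge1/(n+1)$. By (5), every anchor has $r_f\le(n+2)\mathrm{OPT}$. We write $S+f$ for $S\cup\{f\}$, with $S+0=S$.

**Lemma 4.3.** *There are an anchor $f$ and a set $A\not\ni f$ such that $A+f$ is feasible and*
$$
R(A+f)\ge(1-\varepsilon/2)\mathrm{OPT},\quad w(A)\le C,\quad\sum_{i\in A}r_iw_i\le7C\cdot\mathrm{OPT},\quad r_f\le2\,\mathrm{OPT}.
$$

*Proof.* Take an optimal $S^*$, with no-purchase probability at least $\gamma$ if $\gamma$ is given, and sort it by nonincreasing revenue. Let $P$ be its shortest prefix with $w(P)\ge C/2$, or $S^*$ if there is none.

If $C\ge2/\gamma$, Lemma 4.2 gives $w(S^*)<C/2$, so $P=S^*$. Suppose instead that $P\ne S^*$, so that $C\ge4/\varepsilon$. A customer who buys from $P$ pays at least as much as she would under $S^*$. Any other customer pays at most $\min_{i\in P}r_i$ under $S^*$. By Lemma 4.2 and (5),
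$$
\mathrm{OPT}-R(P)\le\mathrm{OPT}/w(P)\le\varepsilon\,\mathrm{OPT}/2.
$$

If $w(P)\le C$, take $A=P$ and $f=0$. Otherwise let $f$ be the last product of $P$ and $A=P\setminus\{f\}$. In that case $w(A)<C/2$ and $w_f\ge1$, so $f$ is an anchor and $r_f\le2\,\mathrm{OPT}$.

Let $A'$ be the longest prefix of $A$ with $w(A')\le1/4$. By (2) and $\mathbb Ex_ix_j\le2\mu_i\mu_j$,
$$
\mathrm{OPT}\ge R(A')\ge\sum_{i\in A'}r_i\,\mathbb E\Bigl[v_ix_i\Bigl(1-\sum_{j\in A'}v_jx_j\Bigr)\Bigr]\ge\frac12\sum_{i\in A'}r_iw_i.
$$
Every other product of $A$ ends a prefix of weight above $1/4$, so its revenue is at most $5\,\mathrm{OPT}$ by (5). Hence $\sum_{i\in A}r_iw_i\le(2+5C)\mathrm{OPT}$. ∎

### 4.2 A Quadratic Lower Bound on the Revenue

Let $m$ be a power of two. A *guess* consists of three objects.

1. An anchor $f$. It determines $I=\{i\in[n]\setminus(J\cup\{f\}):v_i\le C,\ \{i\}\text{ is feasible}\}$.
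2. A grid $\infty=s_0>s_1\ge\dots\ge s_m=0$, whose finite points are multiples of $1/m$ in $[0,m(n+1)]$.
3. A vector $y\in\mathbb R^I$ with at most $6m$ nonzero entries, each a power of two with $1\le y_i\le C/v_i$.

There are $(LCm)^{O(m)}$ guesses. For a given guess, put $u=(T_0-T_f)^+$ and $b=r_f\mathbf 1[u>0]$. Let $h_{il}$ be $v_i$ times the length of $\{s\in[s_l,s_{l-1}):u\le s\le x_i\}$. Define the random linear forms
$$
h_l(z)=\sum_{i\in I}h_{il}z_i,\qquad g_l(z)=\sum_{i\in I}r_ih_{il}z_i,\qquad H_l(z)=\sum_{l'\le l}h_{l'}(z).
$$
The tangent to $e^{-H_l(z)}$ at $y$ is $t_l(z)=e^{-H_l(y)}(1-H_l(z-y))$. Our quadratic is
$$
q(z)=\mathbb E\Bigl[\sum_{l=1}^mg_l(z)\,t_l(z)+b\,t_m(z)\Bigr].\tag{6}
$$
We identify a set with its indicator vector.

**Lemma 4.4.** *For every guess and every $S\subseteq I$, we have $q(S)\le R(S+f)$. For $A$ and $f$ from Lemma 4.3, some guess with anchor $f$ satisfies $q(A)\ge R(A+f)-O(C^3/m)\,\mathrm{OPT}$.*

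*Proof.* Condition also on $T_f$. A product $i\in S$ must then have lead above $u$ to be bought, so the integral in (2) runs over $u\le s\le x_i$. For such $s$ in $[s_l,s_{l-1})$, the sum in the exponent lies between $H_{l-1}(S)$ and $H_l(S)$. The anchor contributes $be^{-H_m(S)}$. Hence
$$
0\le R(S+f)-\mathbb E\Bigl[\sum_lg_l(S)e^{-H_l(S)}+be^{-H_m(S)}\Bigr]\le\mathbb E\sum_lg_l(S)h_l(S).\tag{7}
$$
By Taylor's theorem,
$$
0\le e^{-H_l(S)}-t_l(S)\le\tfrac12H_l(\mathbf 1_S-y)^2.\tag{8}
$$
The lower bounds in (7) and (8) prove the first claim. For the second, note that $A\subseteq I$. We choose the grid to control (7) and the vector $y$ to control (8).

**The grid.** Let $\psi_i(s)=\sqrt{\Pr[x_i>s]}$ and $\Psi=\sum_{i\in A}v_i\psi_i$. The fourth-moment bound gives $\psi_i(s)\le\min\{1,5\mu_i^2/s^2\}$, so $\int_0^\infty\psi_i\le5\mu_i$. Therefore
$$
\Psi\le C,\qquad\int_0^\infty\Psi\le5C,\qquad\int_s^\infty\Psi\le5C(n+1)/s.
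$$
For $l\in[m]$, let $s_l$ be the smallest nonnegative multiple of $1/m$ with $\int_{s_l}^\infty\Psi\le5Cl/m$. This is an allowed grid, and $\Psi$ has integral at most $6C/m$ on each cell. By Minkowski's inequality,
$$
\|h_l(A)\|_{L^2}\le6C/m,\qquad\sum_l\|g_l(A)\|_{L^2}\le5\sum_{i\in A}r_iw_i.
$$
By Cauchy–Schwarz, the right-hand side of (7) at $A$ is $O(C^2/m)\,\mathrm{OPT}$.

**The vector $y$.** For $i\in A$, let $p_i$ be the smallest integer power of two that is at least $\min\{1,mw_i/C\}$. Independently set $y_i=1/p_i$ with probability $p_i$, and set all other entries to zero. The expected support size is at most $2m$. For $i\in A$, we have $\mathbb Ey_i=1$ and $\operatorname{Var}y_i\le C/(mw_i)$.

Averaged over $y$, the loss caused by (8) is at most
$$
\frac12\,\mathbb E\Bigl[\Bigl(r_f+\sum_{j\in A}r_jv_jx_j\Bigr)\sum_{i\in A}\frac{C\,v_i^2x_i^2}{m\,w_i}\Bigr]=O(C^3/m)\,\mathrm{OPT}.
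$$
Here we used Lemma 4.3 and the bound $\mathbb Ex_jx_i^2\le6\mu_j\mu_i^2$, which follows from Lemma 4.2 and Hölder's inequality. By Markov's inequality, some outcome has support size at most $6m$ and loss at most three times this bound. ∎

### 4.3 Maximizing the Quadratic

For vectors $(d_i)_{i\in I}$, write $d(z)=\sum_iz_id_i$.

**Lemma 4.5.** *Let $q(z)=\ell(z)+\|d(z)\|^2-\|e(z)\|^2$ with $\ell$ affine. Suppose we are given a matroid on $I\subseteq[n]$ and positive numbers $\nu_i\ge\max\{\|d_i\|,\|e_i\|\}$. In time $(n+1)^{O(m)}$ times a polynomial in the size of these data, one can find an independent set $S$ such that $q(S)\ge q(A)-7\nu(A)^2/m$ for every independent set $A$.*

*Proof.* We test all sets of size at most $m$, so assume $|A|>m$. Let $B$ consist of the $m$ elements of $A$ with largest $\nu_i$. Then $\vartheta=\min_{i\in B}\nu_i$ is at most $\nu(A)/m$. Let $\bar\nu$ be the power of two in $[\nu(A),2\nu(A))$.

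Consider the random vector that equals $\bar\nu d_i/\nu_i$ with probability $\nu_i/\bar\nu$ for each $i\in A$, and equals zero otherwise. Its mean is $d(A)$, and its expected squared norm is at most $2\nu(A)^2$. So some average $p$ of $m$ of its values satisfies $\|p-d(A)\|^2\le2\nu(A)^2/m$. We enumerate the $(n+1)^{O(m)}$ possibilities for $(B,\bar\nu,p)$.

The function $q_p(z)=q(z)-\|d(z)-p\|^2$ is concave. Maximize it over the matroid polytope subject to
$$
z_i=1\ \ (i\in B),\qquad z_i=0\ \ (i\notin B,\ \nu_i>\vartheta),\qquad\sum_i\nu_iz_i\le\bar\nu.
$$
The ellipsoid method [GLS88] does so to additive error $\bar\nu^2/(4m)$. Since $\mathbf 1_A$ is feasible, the resulting point $z$ satisfies $q_p(z)\ge q(A)-3\nu(A)^2/m$.

To round $z$, use the potential
$$
q_p(z)-2\sum_i\nu_i^2z_i(1-z_i).
$$
Fractional coordinates have $\nu_i\le\vartheta$, so the subtracted term is initially at most $4\nu(A)^2/m$. The potential is convex along every direction $\Delta$ with at most two nonzero coordinates, because $\|e(\Delta)\|^2\le2\sum_i\nu_i^2\Delta_i^2$.

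Swap rounding [CVZ10] takes a point of a matroid polytope to an independent set in polynomially many steps. Each step allows either endpoint of a segment through the current point, along a direction with at most two nonzero coordinates. Always choosing the better endpoint does not decrease the potential. At the final set $S$, the potential equals $q_p(S)\le q(S)$. We return the set with the largest value of $q$ among all those found. ∎

### 4.4 The Algorithm

*Proof of Theorem 4.1.* We estimate the quadratic for each guess, apply Lemma 4.5, and keep the best outcome. Take a power of two $m=\Theta\bigl(C^2(C+\log(1/\varepsilon))/\varepsilon\bigr)$, with a sufficiently large constant.

**Estimation.** Let $\hat q$ be (6) with the expectation replaced by an average over independent samples of $T$. By (5), $r_iv_i\le(C+1)\mathrm{OPT}$ for $i\in I$. So for every guess, each coefficient of $q$ is the mean of a variable bounded in absolute value by $O(nC^2)(1+T_0)^2\,\mathrm{OPT}$. Lemma 2.1 gives $\mathbb ET_0^4=O(n^4)$.

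By Chebyshev's inequality and a union bound, $(L/\varepsilon)^{O(m)}$ samples ensure the following with probability at least $0.9$:

- $|\hat q-q|\le\varepsilon\,\mathrm{OPT}/8$ on $[0,1]^I$ for every guess;
- for every $i\notin J$, the empirical root mean square $\hat x_i$ of $x_i$ is at most $\sqrt3\,\mu_i$.

**Factorization.** Let $\Lambda=1+\log_2m$, and index coordinates by the dyadic subintervals of $[m]$. Let $\alpha_l$ indicate the intervals in the binary decomposition of $\{1,\dots,l\}$, and let $\beta_{l'}$ indicate the intervals containing $l'$. Then $\langle\alpha_l,\beta_{l'}\rangle=\mathbf 1[l'\le l]$, and both vectors have norm at most $\sqrt\Lambda$. In each sample, define
$$
a_i=\sum_le^{-H_l(y)}r_ih_{il}\,\alpha_l,\qquad a_i'=\sum_lh_{il}\,\beta_l.
$$
Concatenate these vectors over the samples, and average the inner product over the samples. The quadratic part of $\hat q$ is then $-\langle a(z),a'(z)\rangle$, and
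$$
\|a_i\|\le\sqrt\Lambda\,r_iv_i\hat x_i,\qquad\|a_i'\|\le\sqrt\Lambda\,v_i\hat x_i.
$$

For any $\omega>0$, the vectors $d_i=(\omega a_i-a_i'/\omega)/2$ and $e_i=(\omega a_i+a_i'/\omega)/2$ put $\hat q$ in the form of Lemma 4.5. We may take $\nu_i=\sqrt\Lambda\,(\omega r_i+1/\omega)v_i\hat x_i$. Since $|\log\mathrm{OPT}|=O(L)$ by (5), we can try $O(L)$ powers of two so that one of them satisfies $1\le\omega^2\mathrm{OPT}<4$. For this value, Lemma 4.3 gives $\nu(A)^2=O(\Lambda C^2)\,\mathrm{OPT}$.

**Selection.** For every guess and every $\omega$, apply Lemma 4.5 to the matroid of sets $S\subseteq I$ for which $S+f$ is feasible. Return the assortment $S+f$ with the largest value of $\hat q(S)$.

Its revenue is at least $\hat q(S)-\varepsilon\,\mathrm{OPT}/8$, by the first claim of Lemma 4.4. Comparing with the guess in the second claim, and using Lemmas 4.3 and 4.5, we get
$$
R(S+f)\ge\Bigl(1-\frac\varepsilon2-\frac\varepsilon4-O\Bigl(\frac{C^3+\Lambda C^2}m\Bigr)\Bigr)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.
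$$
The running time is $(L/\varepsilon)^{O(m)}$. The two stated bounds follow from $C=O(1/\varepsilon)$ and $C=O(1/\gamma)$. ∎

## 5 The Transaction Probability near MNL

We now turn to the FPRAS. Normalize $\sum_{j=0}^nv_j=1$. An MC is *$\eta$-close* to this MNL if $\lambda_j$ and $\rho_{ij}$ lie in $[(1-\eta)v_j,(1+\eta)v_j]$ for all $i\in[n]$ and $j\in[n]_+$. Section 5.1 gives the lower bound, and Section 5.2 gives the algorithm.

### 5.1 NP-hardness in Rank Two

**Theorem 5.1.** *For every $\delta\in(0,1/2)$, there is $c>0$ such that approximating $\pi_{\mathcal D}$ within a factor $\exp(n^c)$ is NP-hard under MC. This holds even when $k=n$, every past offer set has at most two products, $\rho$ has rank at most two, and the model is $n^{-1+\delta}$-close to a given MNL with attraction ratio at most $n^3$.*

By the chain rule, $\pi_{\mathcal D}$ is a product of $k$ conditional choice probabilities. So conditional choice prediction under these models also has no FPRAS unless NP = RP.

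*Proof.* We reduce from 3-colorability. Each vertex becomes a long chain of products, and a ranking interleaves the chains. At the midpoint, each chain is slightly ahead of or behind schedule, and we read this offset as an angle. A small periodic perturbation of $\rho$ rewards angles that form a proper coloring.

**Construction.** Let $G=([N],E)$, with $E\ne\varnothing$ and $N$ large. Set
$$
P=3N^p,\qquad W=P^2/N^{24},\qquad n=2NP^2,\qquad\eta=N^5/W=2N^{30}/n.
$$
Here $p\ge40$ is a constant integer, large enough that $\eta\le n^{-1+\delta}$. Note that $P$ divides $W$.

The products are the pairs $(u,t)\in[N]\times[2P^2]$. Product $(u,t)$ was bought from $\{(u,t),(u,t+1)\}$ if $t<2P^2$, and from $\{(u,t)\}$ if $t=2P^2$. The consistent orders are exactly the interleavings of the $N$ chains.

For each edge $\{u,u'\}$, create three *tests* $(u,u',h)$, with $h=1,1,2$. Number the tests $1,\dots,B$, where $B=3|E|\le2N^2$. Test $b$ owns the *window* of positions $P^2+(b-1)W<t\le P^2+bW$. For $t$ in this window, set
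$$
a_{(u,t)}=\cos(2\pi ht/P),\qquad a_{(u',t)}=-\cos(2\pi ht/P).
$$
All other values of $a$ are zero. For $i,j\in[n]$, define
$$
v_j=n^{-3},\qquad v_0=1-n^{-2},\qquad\lambda=v,\qquad\rho_{ij}=n^{-3}(1+\eta a_ia_j),\qquad\rho_{i0}=1-\sum_{j\in[n]}\rho_{ij}.
$$
This model is $\eta$-close to $v$. Every column of $\rho$ lies in the span of $\mathbf 1$ and $a$, so its rank is at most two.

**The probability as an exponential moment.** For an interleaving $\sigma$, viewed as a list of products, let
$$
Y=\sum_{s=0}^{n-2}Y_s,\qquad Y_s=a_{\sigma(s+1)}a_{\sigma(s+2)}.
$$
A step of the walk moves to a product with probability at most $2n^{-2}$. So detours through visited products add only $O(n^{-5})$ to each factor in (1), and the factor from $i$ to $j$ is $\rho_{ij}(1+O(n^{-2}))$. Since $\eta^2n=o(1)$,
$$
\pi_{\mathcal D}=(1+o(1))\,Z_0\,\mathbb E_\sigma e^{\eta Y},\qquad Z_0=n^{-3n}\frac{n!}{((2P^2)!)^N},\tag{9}
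$$
where $\sigma$ is a uniform interleaving. To make the input rational, round each $a_i$ to a multiple of $1/n$. This changes $\eta Y$ by $o(1)$, so (9) still holds with the exact cosines in $Y$.

At most $2BW$ values of $a$ are nonzero. Hence $|\eta Y|\le4N^7$ for every $\sigma$.

**Typical interleavings.** Encode $\sigma$ by its word of chain labels in $[N]^n$. First let the letters be independent and uniform, and put $a_{(u,t)}=0$ for $t>2P^2$ so that $Y$ remains defined. Let $c_u(s)$ count the letter $u$ among the first $s$ letters, and define the offset $o_u=c_u(n/2)-P^2$. The expectation of $Y_s$ given the first $s$ letters is
$$
\bar Y_s=N^{-2}\sum_{u,u'\in[N]}a_{(u,\,c_u(s)+1)}\;a_{(u',\,c_{u'}(s)+1+\mathbf 1[u=u'])}.\tag{10}
$$
Call a word *typical* if it satisfies the following three conditions.

- (a) $|c_u(s)-s/N|\le N^5P$ for all $u$ and all $s\le n$.
- (b) $|c_u(s)-s/N-o_u|\le P/N^6$ for all $u$ and all $n/2\le s\le n/2+BNW$.
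- (c) $|Y-\sum_s\bar Y_s|\le W/N^4$.

By Hoeffding's inequality, each individual inequality in (a) or (b) fails with probability at most $2e^{-N^9}$. For (b), this uses $BNW\le2P^2/N^{21}$. The terms $Y_s-\bar Y_s$ with even $s$ are bounded martingale differences, and so are those with odd $s$. By Azuma's inequality, (c) fails with probability at most $4\exp(-\Omega(W^2/(N^8n)))\le e^{-N^9}$.

A uniform interleaving is an independent word conditioned on equal letter counts. That count vector is the most likely one, so it has probability at least $(n+1)^{-N}$. Hence a uniform interleaving is atypical with probability at most $e^{-N^8}$. Atypical interleavings contribute at most $e^{4N^7-N^8}\le1$ to $\mathbb E_\sigma e^{\eta Y}$.

**Evaluating $Y$.** Fix a typical word. Let *block* $b$ consist of the times $n/2+(b-1)NW<s\le n/2+bNW$. There are $O(N^8P)=O(W/N^4)$ times within distance $N(N^5P+2)$ of an endpoint of a block, and each contributes $O(1)$ to $\sum_s\bar Y_s$.

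Consider any other time $s$. If $s$ lies in no block, then $\bar Y_s=0$ by (a). If $s$ lies in block $b$, then (a) puts all the positions in (10) inside window $b$. For its test $(u,u',h)$, condition (b) gives
$$
\bar Y_s=N^{-2}\Bigl[\Bigl(\cos\frac{2\pi h(s/N+o_u)}P-\cos\frac{2\pi h(s/N+o_{u'})}P\Bigr)^2+O(N^{-6})\Bigr].
$$
Put $\phi_u=2\pi o_u/P$. A block has length $NW$, a multiple of $NP$, so the squared term averages to exactly $1-\cos(h(\phi_u-\phi_{u'}))$ over the block. The three tests of an edge combine through the identity
$$
3-2\cos x-\cos2x=\tfrac92-2\bigl(\cos x+\tfrac12\bigr)^2.
$$
Let $Q=\frac92|E|N^4$. Using (c) and $\eta W/N=N^4$, we obtain
$$
\eta Y=Q-2N^4\sum_{\{u,u'\}\in E}\Bigl(\cos(\phi_u-\phi_{u'})+\frac12\Bigr)^2+O(N).\tag{11}
$$

**If $G$ is 3-colorable.** Let $\chi:[N]\to\{0,1,2\}$ be a proper coloring with mean value $\bar\chi$. The offsets $o_u=(P/3)(\chi(u)-\bar\chi)$ are integers, sum to zero, and satisfy $|o_u|\le P$. They make the sum in (11) vanish. A uniform interleaving has exactly these offsets with probability
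$$
\binom n{n/2}^{-1}\prod_u\binom{2P^2}{P^2+o_u}\ge\bigl(\Omega(1/P)\bigr)^N=e^{-O(N\log N)}.
$$
This is far larger than $e^{-N^8}$. By (9), $\ln(\pi_{\mathcal D}/Z_0)\ge Q-O(N\log N)$.

**If $G$ is not 3-colorable.** Take any angles $\phi_u$. Modulo $2\pi/3$, they leave a gap of length at least $2\pi/(3N)$. So they lie in three arcs, each of length at most $2\pi/3-2\pi/(3N)$. Some edge has both endpoints in the same arc, and for this edge $\cos(\phi_u-\phi_{u'})+1/2\ge1/N$. By (9) and (11), $\ln(\pi_{\mathcal D}/Z_0)\le Q-2N^2+O(N)$.

An approximation within a factor $e^{N^2/2}$ separates the two cases. Since $n$ is polynomial in $N$, the theorem follows. ∎

### 5.2 A Randomized Approximation Scheme

**Theorem 5.2.** *Given an MNL and an MC that is $\eta$-close to it, with $\eta\le1/2$, one can estimate $\pi_{\mathcal D}$ and $\pi_{\mathcal D}(j,S)$ under the MC within a factor $1\pm\varepsilon$, with probability at least $2/3$, in time $e^{O(\eta k)}\operatorname{poly}(L,1/\varepsilon)$. This is an FPRAS whenever $\eta k=O(\log n)$.*

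*Proof.* Each factor in (1) is the probability that the walk first enters a set $U\ni0$ at a given state $j$. Given that the entering step leaves state $i$, this probability is $\rho_{ij}/\sum_{j'\in U}\rho_{ij'}$. Given that the initial draw lands in $U$, it is the same expression with $\lambda$. Both are within a factor $(1+\eta)/(1-\eta)\le e^{3\eta}$ of the MNL value $v_j/\sum_{j'\in U}v_{j'}$. Hence
$$
e^{-3\eta k}\le\pi_\sigma^{\mathrm{MC}}/\pi_\sigma^{\mathrm{MNL}}\le e^{3\eta k}.
$$
For a given $\sigma$, this ratio is computable in polynomial time by solving linear systems.

Draw $\sigma$ from the conditioned MNL using Lemma 2.1. The mean of the ratio is $\pi_{\mathcal D}^{\mathrm{MC}}/\pi_{\mathcal D}^{\mathrm{MNL}}$. By Chebyshev's inequality, $O(e^{6\eta k}/\varepsilon^2)$ samples estimate it within $1\pm\varepsilon/10$ with probability $0.99$. Multiply this estimate by the volume estimate of $\pi_{\mathcal D}^{\mathrm{MNL}}$.

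Finally, $\pi_{\mathcal D}(j,S)$ is zero if $(j,S)$ is inconsistent with the history. Otherwise it is a ratio of two history probabilities, each of which we have just estimated. ∎

## 6 Conclusion

Under MNL, conditional assortment optimization with an arbitrary history has a randomized polynomial-time approximation scheme, and it has no FPTAS unless P = NP. The probability of a history has an FPRAS within relative distance $O(\log n/n)$ of a given MNL, and it is NP-hard to approximate at distance $n^{-1+\delta}$ for every fixed $\delta>0$.

Two gaps remain for assortment optimization. Our bounds on the power of $1/\varepsilon$ in the exponent match only when the optimal no-purchase probability is bounded below; in general they leave it between $1$ and $4$. The lower bound also leaves open a running time of the form $f(\varepsilon)\operatorname{poly}(L)$.
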